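\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{graphicx}
\usepackage{csquotes}
\usepackage{enumitem}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand\R{\mathbb{R}}
\newcommand\bbE{\mathbb{E}}
\newcommand\bbP{\mathbb{P}}
\newcommand\E{\mathcal{E}}
\newcommand\cB{\mathcal{B}}
\newcommand\cC{\mathcal{C}}
\newcommand\cG{\mathcal{G}}
\newcommand\cS{\mathcal{S}}
\newcommand\cX{\mathcal{X}}
\newcommand\cN{\mathcal{N}}
\newcommand\rT{\mathrm{T}}
\newcommand\rF{\mathrm{F}}
\newcommand\SO{\mathrm{SO}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}

\title{Shuffled Group Convolution: Sharp Approximability Estimates and Universality Below the Parameter Count}
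\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Group convolutions are usually stacked with a fixed channel shuffle between them, in the hope that the stack can replace a standard convolution at a lower cost.
With $N$ groups, an exact replacement needs at least $N$ layers, and then nothing is saved.
In this paper, we prove that an approximate replacement is cheaper.
For $n$ channels with $N^2 \mid n$, the smallest depth at which the stack approximates \emph{every} $n\times n$ channel-mixing matrix to relative error $\varepsilon \le 1/2$, in the spectral or the Frobenius norm, is
$\Theta(N\min\{1,\log(1/\varepsilon)/\log N\})$.
In particular, a linear network with fixed wiring and $O(n^2/\log n)$ weights approximates all $n\times n$ matrices to any fixed accuracy, and this number of weights is optimal among all fixed linear networks.
We also determine the error at smaller depths: for Gaussian weights and $L\le N/16$ layers, the relative mean squared error is $\exp(-\Theta(L\log(eL)/N))$.
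The construction combines random coding on the orthogonal group with fast matrix multiplication.
\end{abstract}

\begin{keyword}
Group convolution \sep Channel shuffle \sep Monarch matrix \sep Deep linear network \sep Approximability estimate
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{Sec:Int}
Most weights of a convolutional neural network serve to mix channels, and their number grows quadratically with the width.
Group convolution~\citep{krizhevsky2012} lowers this number by a factor $N$: it splits the $n$ channels into $N$ groups and drops all connections between different groups.

Many variants put some of these connections back, either by learning the grouping~\citep{huang2018,wang2019} or by adding a small global term~\citep{lee2022}.
The most widely used remedy is that of ShuffleNet~\citep{zhang2018}, which stacks group convolutions and applies a fixed permutation of the channels between them.
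The same products of block-diagonal matrices and permutations appear outside computer vision as Monarch matrices~\citep{dao2022} and group-and-shuffle matrices~\citep{gorbunov2024}.

\citet{lee2023} began a quantitative study of what is lost by grouping.
They introduced a measure of approximability and bounded it for the plain group convolution and for their balanced group convolution~(BGC).
They also pointed out that no such theory was available for the shuffle.
For Gaussian weights, both layers that they analyzed leave a fraction $1-O(1/N)$ of the target unexplained, so neither is close to the standard convolution when $N$ is large.
Stacking does reach the standard convolution eventually.
However, $L$ layers have $Ln^2/N$ weights, so a dimension count shows that an exact representation needs $L\ge N$, which is as expensive as the standard convolution itself.
The count suggests that a stack with a small fraction of the weights can capture only a small fraction of a typical target.

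In this paper, we show that this suggestion is false, and we find the true trade-off up to absolute constants.
Let $N^2\mid n$, and let $L^*(\varepsilon)$ be the least depth at which the stack, with the fixed shuffle and no additional channels, approximates every $n\times n$ matrix to relative error $\varepsilon\le 1/2$ in the spectral norm.
We prove that
\begin{equation}
\label{eqn:intro}
L^*(\varepsilon)=\Theta\left(N\min\left\{1,\frac{\log(1/\varepsilon)}{\log N}\right\}\right)
\end{equation}
(see Theorems~\ref{thm:upper} and~\ref{thm:main}).
At any fixed accuracy, a fraction $O(1/\log N)$ of the weights is therefore enough for every target.
To our knowledge, no linear network with fixed wiring and $o(n^2)$ weights was known to have this property.
Savings of a logarithmic factor are classical when the wiring may depend on the target~\citep{lupanov1956,muller2021}; here the target enters only through the values of the weights.

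In addition, we prove that the approximability of the stack, in the sense of \citet{lee2023} and for Gaussian weights, is $\exp(-\Theta(L\log(eL)/N))$ for all $L\le N/16$.
The factor $\log (eL)$ is the gain from depth: each weight of a stack of depth $L$ is as useful as about $\log L$ weights of a single layer.
Our lower bound holds for every polynomial parametrization, so it also limits any other variant of group convolution with fixed wiring.

In short, the question behind this work is the following:
\begin{displayquote}
\textit{Can group convolutions replace an arbitrary standard convolution while using only a vanishing fraction of its parameters? If so, how small can that fraction be?}
\end{displayquote}

Our contributions are as follows:
\begin{itemize}
\item We prove that $O(N\log(1/\varepsilon)/\log N)$ shuffled group convolutions approximate every matrix, in all unitarily invariant norms at once.
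\item We prove a matching lower bound, which allows weights of arbitrary size and also covers learned permutations.
\item We determine the approximability of the stack at each depth $L\le N/16$, up to constants in the exponent.
\end{itemize}

Section~\ref{Sec:GC} fixes the notation and lists the classical results that we use.
Section~\ref{Sec:Main} contains the theorems and their proofs, and Section~\ref{Sec:Comparison} relates them to earlier work.
Section~\ref{Sec:Conc} closes with the limitations of the result.

\section{Group convolution}
\label{Sec:GC}
Let $n=Nb$, where $N\ge2$ is the number of groups and $b\ge 2$ is the number of channels in each group.
We work with $1\times1$ convolutions, which are the layers that ShuffleNet replaces by group convolutions; larger kernels are reduced to this case in Section~\ref{Sec:cost}.
A standard convolution is then a matrix $W\in\R^{n\times n}$ acting on the channels, and the group convolutions form the set
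\[
\cB=\{\diag(B^1,\dots,B^N): B^k\in\R^{b\times b}\}.
\]
We write $\|\cdot\|$, $\|\cdot\|_\rF$, and $\|\cdot\|_*$ for the spectral, Frobenius, and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product.
Logarithms are natural.
The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

Following \citet{lee2023}, we measure the approximability of a class $\cX\subset\R^{n\times n}$ by its optimal mean squared error, which we normalize:
\begin{equation}
\label{eqn:app}
\E(\cX)=\frac{\bbE_W\left[\inf_{X\in\cX}\bbE_x\|Wx-Xx\|^2\right]}{\bbE_W\bbE_x\|Wx\|^2}
=\frac{\bbE\left[\dist(W,\cX)^2\right]}{n^2}.
\end{equation}
Here $W$ has independent standard Gaussian entries, $x$ is independent of $W$ with $\bbE[xx^\rT]=I$, and $\dist$ is the Frobenius distance.
Up to a scale that cancels, this is the initialization of \citet{he2015}.
A linear subspace has $\E(\cX)=1-\dim\cX/n^2$, so $\E(\cB)=1-1/N$.

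We use the following classical facts.
For (F1)--(F3), see \citet[Chapters 5, 7, and 8]{vershynin2018}; the first bound in (F1) is the volume of the ball times the maximum of the density.
\begin{enumerate}[label=(F\arabic*)]
\item Under the law $\mathrm{N}(0,\sigma^2I_k)$, every Euclidean ball of radius $r$ has probability at most $(er^2/(\sigma^2k))^{k/2}$.
A $k\times k$ standard Gaussian matrix $G$ satisfies $\bbE\|G\|\le2\sqrt k$ and $\bbE\|G\|^2\le5k$.
\item (Sudakov) If $(\xi_t)_{t\in T}$ is a finite centered Gaussian family with $\bbE(\xi_t-\xi_{t'})^2\ge a^2$ for $t\ne t'$, then $\bbE\max_t\xi_t\ge ca\sqrt{\log|T|}$.
\item (Dudley, with Gaussian concentration) If a nonempty subset $T=-T$ of the unit sphere is covered by $\cN(\delta)$ balls of radius $\delta$, and $g$ is a standard Gaussian vector, then
$\bbE\sup_{x\in T}\langle g,x\rangle^2\le C+C\big(\int_0^1\sqrt{\log\cN(\delta)}\,d\delta\big)^2$.
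\item \citep[Theorem 5.17]{meckes2019} Let $Q_1,\dots,Q_k$ be independent and Haar distributed on $\SO(w)$, and let $f$ be $\Lambda$-Lipschitz for the metric $(\sum_j\|Q_j-\tilde Q_j\|_\rF^2)^{1/2}$.
Then $\bbP(f\ge\bbE f+t)\le\exp(-(w-2)t^2/(24\Lambda^2))$ for $t>0$.
\item \citep{warren1968} For $k\ge p$, any $k$ real polynomials of degree at most $L\ge1$ in $p$ variables attain at most $(4eLk/p)^p$ sign vectors in $\{-1,1\}^k$.
\end{enumerate}

\section{Main results}
\label{Sec:Main}
In this section, we define the shuffled group convolution, bound its error from above and from below, and count its cost.

\subsection{Shuffled group convolution}
The channel shuffle is meant to connect every group to every group equally.
This requires the following divisibility, which is the same as $N^2\mid n$.

\begin{assumption}
\label{ass:shuffle}
$N$ divides $b$, and $P$ is a fixed $n\times n$ permutation matrix that sends exactly $b/N$ channels of each group to each group.
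\end{assumption}

The shuffle of \citet{zhang2018} has this property, and the case $b=N$ gives the Monarch permutation of \citet{dao2022}.
The \emph{shuffled group convolutions}~(SGCs) of depth $L$ are the members of
\begin{equation}
\label{eqn:SGC}
\cS_L=\{B_LPB_{L-1}P\cdots PB_1: B_j\in\cB\}.
\end{equation}
In the proofs, it is convenient to allow arbitrary permutations.
For any $b\ge2$, let
\[
\cG_L=\cG_L(N,b)=\{\Pi_LB_L\Pi_{L-1}\cdots B_1\Pi_0: B_j\in\cB,\ \Pi_j\text{ permutation matrices}\}.
\]
Clearly $\cG_L\cG_{L'}\subset\cG_{L+L'}$ and $\cG_L\subset\cG_{L+1}$.
Any $N$ linear maps on disjoint sets of at most $b$ channels can be applied together by one element of $\cG_1$.
The routing argument for Clos networks~\citep{clos1953,benes1965} shows that the extra freedom in $\cG_L$ is worth only a factor of two.

\begin{lemma}
\label{lem:route}
Under Assumption~\ref{ass:shuffle}, we have $\cS_L\subset\cG_L\subset\cS_{L'}$ for every $L'\ge2L+3$.
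\end{lemma}
\begin{proof}
Given a permutation $\Pi$, join the source group of each channel to its destination group.
This bipartite multigraph is $b$-regular, so by K\H{o}nig's theorem it splits into $b$ perfect matchings.
Assign $b/N$ matchings to each of $N$ intermediate groups.
Then each source group sends $b/N$ channels to each intermediate group, and each intermediate group sends $b/N$ channels to each destination group.
Hence three permutations within groups, separated by $P$, realize $\Pi$; that is, $\Pi\in\cS_3$.
Writing $\Pi=(\Pi P^{-1})P$ and using induction, we get $\Pi\in\cS_j$ for all $j\ge3$.
The claim follows from $\cS_i\cS_j=\cS_{i+j-1}$.
\end{proof}

The next lemma is the block form of the parallel QR factorization by Givens rotations~\citep{sameh1978}.

\begin{lemma}
\label{lem:QR}
Split the channels into $t$ consecutive chunks of size $s$, the last of which may be smaller.
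Every orthogonal $n\times n$ matrix is a product of at most $2t$ orthogonal matrices, each a direct sum of matrices acting on one chunk or on two adjacent chunks.
Moreover, $\cG_{37N}=\R^{n\times n}$.
\end{lemma}
\begin{proof}
For $i>j$, annihilate the block $(i,j)$ in round $t-i+2j-1$ by an orthogonal transformation of the block rows $i-1$ and $i$.
This is possible because the $j$th block column has $s$ columns and the block row $i-1$ has $s$ rows.
The transformations in one round act on disjoint pairs of chunks.
When $(i,j)$ is treated, both rows already vanish in the block columns before $j$, so no zero created earlier is destroyed.
After at most $2t-1$ rounds the matrix is orthogonal and block upper triangular, hence block diagonal.

For the last claim, take $s=\lfloor b/2\rfloor\ge b/3$, so that $t\le3N$.
Each factor has at most $3N$ summands of size at most $b$, and so lies in $\cG_3$.
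Thus every orthogonal matrix lies in $\cG_{18N}$, and the singular value decomposition finishes the proof.
\end{proof}

\subsection{Approximability estimate: upper bound}
Our goal is to reduce the depth $O(N)$ in Lemma~\ref{lem:QR} by a factor $\log N$.
The gain comes from the following effect.
If $\ell$ orthogonal factors are separated by independent random rotations, then perturbations of the factors add up in the squared norm.
Changing every factor by a relative amount $\ell^{-1/2}$ already changes the product by a constant amount, so each weight carries order $\log\ell$ bits.
The random rotations are dense, and a single product cannot afford them.
We therefore cut the target into many tiles and let the tiles share the same rotations.
Applying one matrix to many vectors is a matrix multiplication, and Strassen's algorithm makes its cost per tile negligible.

We first carry out this plan with spare channels, which we remove at the end.
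Fix an integer $d\ge1$, call a vector in $\R^d$ a \emph{register}, and divide matrices into $d\times d$ blocks.
A \emph{step} is a possibly rectangular matrix with at most two nonzero blocks in each block row and in each block column.
A matrix has \emph{cost} $(\nu,\Delta)$, where $\Delta\ge1$, if it is a product of at most $\Delta$ steps, each with at most $\nu$ block rows and $\nu$ block columns.
No constant below depends on $d$.

\begin{lemma}
\label{lem:cost}
Let $A_j$ have cost $(\nu_j,\Delta_j)$ for $j=1,\dots,J$.
\begin{enumerate}[label=\emph{(\roman*)}]
\item $A_j^\rT$ has cost $(\nu_j,\Delta_j)$. The product of the $A_j$ has cost $(\max\nu_j,\sum\Delta_j)$, and their direct sum has cost $(\sum\nu_j,\max\Delta_j)$.
\item The sum of the $A_j$ has cost $(3\max\nu_j,5\sum\Delta_j)$.
\item Any matrix with $a$ block rows and $a'\le a$ block columns has cost $(Ca,C(a'+\log a))$.
\item Let $m\ge2$ be a power of two, and let $q\ge m^2$ be a multiple of $m$. For any $V\in\R^{md\times md}$, the matrix $I_q\otimes V=\diag(V,\dots,V)$ has cost $(Cqm,Cm^{5/6})$.
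\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is immediate.
For (ii), start with $x\mapsto(x,0)$, apply
\[
(x,y)\mapsto(x,x,y)\mapsto(x,A_jx,y)\mapsto(x,y+A_jx)
\]
for each $j$, and finally discard $x$.

For (iii), make $\lceil a/a'\rceil$ copies of the input by repeated doubling, in $O(1+\log a)$ steps.
After padding with zero rows, it remains to apply a direct sum of square matrices with $a'$ block rows each.
This direct sum is the sum of $a'$ steps, one for each cyclic block diagonal, and (ii) applies.

For (iv), write $m=2^k$.
Arrange $m$ input vectors as the columns of an $m\times m$ array $Z$ of registers, so that $I_m\otimes V$ is the map $Z\mapsto VZ$.
The recursion of \citet{strassen1969} does not use commutativity, so it applies to blocks and registers.
It consists of $k$ levels of additions, then $7^k$ products of a fixed $d\times d$ matrix with a register, then $k$ more levels of additions.
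The fixed matrices are signed sums of blocks of $V$; they are weights and need not be computed by the network.
At each level of additions, a new register is a signed sum of at most four old ones, and an old register is used at most four times.
By K\H{o}nig's theorem, such a level is a sum of four steps.
Hence $I_m\otimes V$ has cost $(C7^k,Ck)$.

We need $q/m$ copies of this map.
Since $qm\ge m^3\ge7^k$, we may run $\lfloor qm/7^k\rfloor$ copies side by side on $Cqm$ registers.
So $I_q\otimes V$ is a sum of at most $2\cdot7^k/m^2+1$ matrices of cost $(Cqm,Ck)$.
Now use (ii) and $\log_27-2<5/6$.
\end{proof}

In the next three lemmas, $\ell$ is a power of two larger than a suitable absolute constant, and
\begin{equation}
\label{eqn:par}
m=\ell^{16},\qquad w=md,\qquad h=w/\ell^2 .
\end{equation}
The tiles will have size $w\times w$, and the factors that depend on the tile will be block diagonal with blocks of size $h\times h$.
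We begin with a large family of such factors.

\begin{lemma}
\label{lem:code}
There is a set $\cC$ of $\ell$-tuples $D=(D_1,\dots,D_\ell)$ of matrices in $\SO(w)$, each block diagonal with $h\times h$ blocks, such that $\|D_j-I\|\le1/2$ for all $j$,
\[
\sum_{j=1}^\ell\|D_j-D_j'\|_\rF^2\ge w\quad\text{for distinct }D,D'\in\cC,
\]
and $|\cC|=\lceil\exp(w^2\log\ell/(16\ell))\rceil$.
\end{lemma}
\begin{proof}
A tuple has $J=\ell w/h$ diagonal blocks.
Let $\Omega_1,\dots,\Omega_J$ be skew-symmetric $h\times h$ matrices whose entries above the diagonal are independent with law $\mathrm{N}(0,\sigma^2)$, where $\sigma^2=1/(128h)$.
The number of these entries is
\[
k=Jh(h-1)/2\ge\max\{J,\ \ell wh/4\}.
\]
Each $\Omega_i$ has the law of $\sigma(G-G^\rT)/\sqrt2$ with $G$ standard Gaussian, so $\bbE\|\Omega_i\|\le1/4$ by (F1).
Hence the set $\mathcal K$ of tuples with $\max_i\|\Omega_i\|\le1/2$ has probability at least $2^{-J}\ge2^{-k}$.

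Use the metric $(\sum_i\|\Omega_i-\Omega_i'\|_\rF^2)^{1/2}$.
Since $\sigma^2k\ge\ell w/512$, (F1) shows that a ball of radius $3\sqrt w$ has probability at most $(C/\ell)^{k/2}$.
The balls of this radius around a maximal $3\sqrt w$-separated subset of $\mathcal K$ cover $\mathcal K$.
For large $\ell$, this subset therefore has at least
\[
(\ell/(4C))^{k/2}\ge\ell^{k/4}\ge\ell^{\ell wh/16}=\exp(w^2\log\ell/(16\ell))
\]
elements.

Take the matrices $e^{\Omega_i}\in\SO(h)$ as the diagonal blocks.
We have $\|e^\Omega-I\|\le\|\Omega\|\le1/2$.
Also, the terms of degree at least two in the series for $e^\Omega-e^{\Omega'}$ have total Frobenius norm at most $(\sqrt e-1)\|\Omega-\Omega'\|_\rF$, so
\[
\|e^\Omega-e^{\Omega'}\|_\rF\ge(2-\sqrt e)\|\Omega-\Omega'\|_\rF\ge\|\Omega-\Omega'\|_\rF/3 .
\]
This gives the separation.
Discarding surplus elements completes the proof.
\end{proof}

Let $V_1,\dots,V_\ell$ be independent and Haar distributed on $\SO(w)$, and put
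\begin{equation}
\label{eqn:Y}
Y(D)=D_\ell V_\ell\cdots D_1V_1 .
\end{equation}
The following lemma is the key estimate: distinct tuples give well-separated products, with a failure probability small enough for a union bound over $\cC$.

\begin{lemma}
\label{lem:sep}
Let $R\in\R^{w\times w}$ be nonzero and let $s=\|R\|_\rF^2/\|R\|^2$.
For distinct $D,D'\in\cC$,
\[
\bbP\left(\|RY(D)^\rT-RY(D')^\rT\|_\rF^2\le\tfrac25\|R\|_\rF^2\right)\le\exp(-cs^2).
\]
\end{lemma}
\begin{proof}
Let $\Gamma=R^\rT R/\|R\|_\rF^2$, so that $\tr\Gamma=1$ and $\|\Gamma\|=1/s$.
The squared norm in the statement equals $2\|R\|_\rF^2(1-f)$, where $f=\tr(\Gamma Y(D)^\rT Y(D'))$.
We must bound the probability that $f\ge4/5$.

Define $Q_1=V_1$ and $Q_j=V_jD_{j-1}Q_{j-1}$.
These matrices are again independent and Haar distributed on $\SO(w)$.
With $E_j=D_j^\rT D_j'$ and $F_j=Q_j^\rT E_jQ_j$, induction on $j$ gives
\[
D_j'V_j\cdots D_1'V_1=D_jQ_j\,F_j\cdots F_1 .
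\]
Since $Y(D)=D_\ell Q_\ell$, we obtain $f=\tr(\Gamma F_\ell\cdots F_1)$.

Put $\delta_j=\|E_j-I\|_\rF=\|D_j-D_j'\|_\rF$.
By Lemma~\ref{lem:code}, $\delta_j^2\le w$ and $\sum_j\delta_j^2\ge w$.
So there is an index set $\mathcal J$ with $w\le\sum_{j\in\mathcal J}\delta_j^2\le2w$.
We condition on all $Q_j$ with $j\notin\mathcal J$.

The mean of $F_j$ commutes with $\SO(w)$ and $w\ge3$, so it equals $\tau_jI$ with
\[
\tau_j=\tr(E_j)/w=1-\delta_j^2/(2w)\in[1/2,1].
\]
Since $|\tr(\Gamma O)|\le1$ for orthogonal $O$, the conditional mean of $f$ is at most
\begin{equation}
\label{sep:mean}
\prod_{j\in\mathcal J}\tau_j\le e^{-1/2}<0.61 .
\end{equation}
If $Q_j$ is replaced by $\tilde Q_j$, then $F_j$ changes by
\[
(Q_j-\tilde Q_j)^\rT(E_j-I)Q_j+\tilde Q_j^\rT(E_j-I)(Q_j-\tilde Q_j),
\]
which has nuclear norm at most $2\delta_j\|Q_j-\tilde Q_j\|_\rF$.
As all factors are orthogonal, $f$ changes by at most $\|\Gamma\|$ times this amount.
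By the Cauchy--Schwarz inequality, $f$ is a $\Lambda$-Lipschitz function of $(Q_j)_{j\in\mathcal J}$ with
\begin{equation}
\label{sep:lip}
\Lambda^2=\frac4{s^2}\sum_{j\in\mathcal J}\delta_j^2\le\frac{8w}{s^2}.
\end{equation}
Combining \eqref{sep:mean} and \eqref{sep:lip} with (F4) for $t=0.19$ gives the result.
\end{proof}

We now use these products as a codebook for one step of a greedy approximation.
The step has about $w^2/\ell$ weights per tile, but it removes a fraction of order $(\log\ell)/\ell$ of the squared error.

\begin{lemma}
\label{lem:greedy}
Let $q\ge m^2$ be a multiple of $m$, and let $R=\diag(R_1,\dots,R_q)$ with $R_i\in\R^{w\times w}$.
There is a matrix $X=\diag(X_1,\dots,X_q)$ of cost $(Cqm,Cm/\ell)$ such that
\[
\|R-X\|_\rF^2\le\left(1-c\,\frac{\log\ell}{\ell}\right)\|R\|_\rF^2 .
\]
\end{lemma}
\begin{proof}
Let $Z_i$ be a truncated singular value decomposition of $R_i$ of rank at most $w/\ell$, and let $R_i'=R_i-Z_i$.
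Let $G$ be a $w\times w$ matrix with independent $\mathrm{N}(0,1/w)$ entries, independent of $V_1,\dots,V_\ell$.
We take
\begin{equation}
\label{eqn:Xi}
X_i=Z_i+\alpha_iGY(D^i),\qquad\alpha_i\in\R,\quad D^i\in\cC,
\end{equation}
with the same $G,V_1,\dots,V_\ell$ for all $i$.
The scalar $\alpha_i$ will be deterministic, and $D^i$ will depend on these random matrices.

If $\|Z_i\|_\rF^2\ge\ell^{-3/4}\|R_i\|_\rF^2$, we set $\alpha_i=0$ and get $\|R_i-X_i\|_\rF^2\le(1-\ell^{-3/4})\|R_i\|_\rF^2$.
Otherwise,
\[
\|R_i'\|^2\le\frac\ell w\|Z_i\|_\rF^2\le\frac{\ell^{1/4}}w\|R_i\|_\rF^2,\qquad\|R_i'\|_\rF^2\ge\frac12\|R_i\|_\rF^2 .
\]
So Lemma~\ref{lem:sep} applies to $R_i'$ with $s\ge w/(2\ell^{1/4})$.
For large $\ell$,
\[
|\cC|^2e^{-cs^2}\le4\exp\left(\frac{w^2\log\ell}{8\ell}-\frac{cw^2}{4\sqrt\ell}\right)\le\frac12 .
\]
Thus, with probability at least $1/2$ over the $V_j$, the matrices $R_i'Y(D)^\rT$, $D\in\cC$, have pairwise squared distances at least $\frac25\|R_i'\|_\rF^2$.

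Given the $V_j$, the variables $\xi_D=\langle GY(D),R_i'\rangle=\langle G,R_i'Y(D)^\rT\rangle$ are centered and jointly Gaussian, so their maximum has nonnegative mean.
On the event above, $\bbE_G(\xi_D-\xi_{D'})^2\ge\frac2{5w}\|R_i'\|_\rF^2$ for $D\ne D'$.
Hence (F2) gives
\[
\mu_i:=\bbE\max_{D\in\cC}\xi_D\ge c\|R_i'\|_\rF\sqrt{\frac{\log|\cC|}w}\ge c\|R_i'\|_\rF\sqrt{\frac{w\log\ell}\ell}.
\]
Let $D^i$ attain the maximum and set $\alpha_i=\mu_i/w$.
Since $\|GY(D)\|_\rF=\|G\|_\rF$ and $\bbE\|G\|_\rF^2=w$,
\[
\bbE\|R_i-X_i\|_\rF^2=\|R_i'\|_\rF^2-\frac{\mu_i^2}w\le\left(1-c\,\frac{\log\ell}\ell\right)\|R_i\|_\rF^2 .
\]
Summing over $i$ shows that the claimed inequality holds in expectation.
We fix a realization of $G,V_1,\dots,V_\ell$ for which it holds.

It remains to bound the cost by means of Lemma~\ref{lem:cost}.
Each $Z_i$ is a product of a matrix with $m\times(m/\ell)$ blocks and the transpose of another, so $\diag(Z_i)$ has cost $(Cqm,Cm/\ell)$.
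The rest of $X$ is
\[
\diag(\alpha_iI)\,(I_q\otimes G)\,\diag(D_\ell^i)\,(I_q\otimes V_\ell)\cdots\diag(D_1^i)\,(I_q\otimes V_1),
\]
where each $\diag$ runs over $i=1,\dots,q$.
The factor $\diag(D_j^i)$ is a direct sum of square matrices with $h/d=m/\ell^2$ block rows, so it has cost $(Cqm,Cm/\ell^2)$.
The factors $I_q\otimes V_j$ and $I_q\otimes G$ have the same cost, because $m^{5/6}\le m^{7/8}=m/\ell^2$.
There are $2\ell+2$ factors, which gives the total cost $(Cqm,Cm/\ell)$.
\end{proof}

Iterating Lemma~\ref{lem:greedy} controls the Frobenius norm of the error.
To control the spectral norm, we correct the large singular values of the error at geometrically decreasing ranks.

\begin{lemma}
\label{lem:spectral}
Let $M$ exceed a suitable absolute constant.
For every $A\in\R^{Md\times Md}$ and $0<\varepsilon\le1/2$, there is a matrix $\hat A$ of cost $(CM,CM\log(1/\varepsilon)/\log M)$ such that $\|A-\hat A\|\le\varepsilon\|A\|$.
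\end{lemma}
\begin{proof}
Let $\ell$ be the largest power of two with $\ell^{48}\le M$, define $m$ and $w$ by~\eqref{eqn:par}, and set $q=m\lceil M/m^2\rceil$.
Then $q\ge m^2$, $M\le qm\le2M$, and $\log(qm)\le C\log\ell$.
By padding with zeros, we may assume that $A$ has size $n'\times n'$ with $n'=qw$.

We first treat thin matrices in the Frobenius norm.
Apply Lemma~\ref{lem:greedy} to successive residuals $\lceil C\ell/\log\ell\rceil$ times and add the results.
This approximates any direct sum of $q$ tiles by another one, with relative Frobenius error $1/10$ and cost $(Cqm,Cm/\log\ell)$.
Now let $F\in\R^{n'\times aw}$, with $1\le a\le q$, have tiles $F_{ij}$.
Then
\[
F=\sum_{j=1}^a\diag(F_{1j},\dots,F_{qj})\,C_j,
\]
where $C_j$ makes $q$ copies of the $j$th segment of the input and has cost $(qm,C\log q)$.
Approximating each direct sum gives a matrix $\hat F$ with
\begin{equation}
\label{eqn:thin}
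\|F-\hat F\|_\rF\le\tfrac1{10}\|F\|_\rF\quad\text{and cost}\quad(Cqm,Cam/\log\ell).
\end{equation}

Next, we prove the lemma for $\varepsilon=1/2$.
Assume $\|A\|=1$.
Starting from $R_0=A$, we construct matrices with $\|R_j\|_*\le4^{-j}n'$.
Write $R_j=Z_j+E_j$, where $Z_j$ is the part of the singular value decomposition with singular values above $2^{-j-2}$.
Then
\[
\|E_j\|\le2^{-j-2},\qquad\operatorname{rank}Z_j\le2^{2-j}qw .
\]
Let $J$ be the first index with $2^{2-J}q\le1$.
For $j<J$, let $a_j=\min\{q,\lceil2^{2-j}q\rceil\}\le2^{3-j}q$, and factor
\[
Z_j=F_jH_j^\rT,\qquad F_j,H_j\in\R^{n'\times a_jw},\qquad\|F_j\|_\rF^2=\|H_j\|_\rF^2=\|Z_j\|_* .
\]
With $\hat F_j$ and $\hat H_j$ from~\eqref{eqn:thin}, define $R_{j+1}=Z_j-\hat F_j\hat H_j^\rT$.
Then
\[
\|R_{j+1}\|_*\le\|F_j-\hat F_j\|_\rF\|H_j\|_\rF+\|\hat F_j\|_\rF\|H_j-\hat H_j\|_\rF\le0.21\|Z_j\|_*\le\tfrac14\|R_j\|_* ,
\]
as required.
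The matrix $\hat A=Z_J+\sum_{j<J}\hat F_j\hat H_j^\rT$ satisfies $A-\hat A=\sum_{j\le J}E_j$, so $\|A-\hat A\|\le1/2$.
Since $Z_J$ has rank at most $w$, it has cost $(Cqm,Cm)$ by Lemma~\ref{lem:cost}(iii).
Since $\sum_{j<J}a_j\le16q$, the cost of $\hat A$ is $(Cqm,Cqm/\log\ell)$, which is at most $(CM,CM/\log M)$.

For general $\varepsilon$, apply this case to successive residuals $\lceil\log_2(1/\varepsilon)\rceil$ times and add the results.
\end{proof}

We now return to networks with exactly $n$ channels, where no channel is free to serve as workspace.
We borrow occupied channels, cancel their contribution, and restore them, as in catalytic computation~\citep{buhrman2014}.
For disjoint lists $x$ and $y$ of $r$ channels and $A\in\R^{r\times r}$, the \emph{shear} $y\leftarrow y+Ax$ is the $n\times n$ matrix that makes this update and fixes all other channels.

\begin{lemma}
\label{lem:shear}
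There are absolute constants $t$ and $N_0$ with the following property.
Let $N\ge N_0$ and $r\le2\lceil n/t\rceil$; then $r\le n/4$.
For $\|A\|\le1$ and $0<\varepsilon\le1/2$, the shear $y\leftarrow y+Ax$ is within spectral distance $\varepsilon$ of $\cG_L$ for some $L\le CN\log(1/\varepsilon)/\log N$.
\end{lemma}
\begin{proof}
Let $d=\lfloor b/2\rfloor$, $N'=\lfloor N/2\rfloor$, and $M=\lceil2\lceil n/t\rceil/d\rceil$.
Then $4N/t\le M\le6N/t+3$.
We fix $t$ and then $N_0$ so large that Lemma~\ref{lem:spectral} applies to $M$ and uses at most $N'$ registers.
In particular, $r\le Md\le N'd\le n/4$.
Pad $A/2$ with zeros to size $Md$.
Lemma~\ref{lem:spectral} approximates it within $\varepsilon/4$ by a matrix $\hat A$ of cost $(N',\Delta)$, for an integer $\Delta\le CN\log(1/\varepsilon)/\log N$.

We use the first $N'$ groups, and keep the $j$th register in the first $d$ channels of the $j$th group.
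A step $[S_{ij}]$ then takes two layers.
In the first, group $j$ maps its register $z_j$ to the at most two nonzero products $S_{ij}z_j$, which fit because $2d\le b$.
A permutation sends $S_{ij}z_j$ to group $i$, which receives at most two such products.
The second layer adds them.
Hence $\hat A$ is a submatrix of some $T\in\cG_{2\Delta}(N',b)$.
By an arbitrarily small perturbation, we make every layer of $T$ invertible.
Then $T^{-1}\in\cG_{2\Delta}(N',b)$, and there are lists $\mathcal O$ and $\mathcal I$ of $r$ rows and $r$ columns such that
\begin{equation}
\label{eqn:sub}
\|2T_{\mathcal{OI}}-A\|\le\varepsilon .
\end{equation}

Permute the $n$ channels so that $x$ occupies the positions $\mathcal I$ and $y$ lies outside the first $N'$ groups.
Let $z$ denote the entire content of the first $N'$ groups.
Apply $T$ to $z$, add the channels in the positions $\mathcal O$ to $y$, and apply $T^{-1}$.
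The addition acts on $r\le Nd$ disjoint pairs of channels, so it takes one layer.
The resulting map $\Theta$ is $y\leftarrow y+(Tz)_{\mathcal O}$, and both $\Theta$ and $\Theta^{-1}$ lie in $\cG_{4\Delta+1}$.
Let $\Xi\in\cB$ change the signs of the channels $x$.
In $\Xi\Theta^{-1}\Xi\Theta$ the contributions of all other channels of $z$ cancel, so this product is exactly the shear $y\leftarrow y+2T_{\mathcal{OI}}x$.
It lies in $\cG_{8\Delta+4}$, and \eqref{eqn:sub} completes the proof.
\end{proof}

We are ready to prove that stacks of group convolutions are universal below the parameter count.

\begin{theorem}
\label{thm:upper}
Let $N\ge2$, $b\ge2$, and $0\le\varepsilon\le1/2$, and let $L$ be an integer with
\begin{equation}
\label{eqn:depth}
L\ge CN\min\left\{1,\frac{\log(1/\varepsilon)}{\log N}\right\}.
\end{equation}
For every $W\in\R^{n\times n}$, there is $X\in\cG_L$ such that
\[
\|W-X\|_{\mathrm{u}}\le\varepsilon\|W\|_{\mathrm{u}}
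\]
for every unitarily invariant norm $\|\cdot\|_{\mathrm{u}}$.
Under Assumption~\ref{ass:shuffle}, we can take $X\in\cS_L$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:route}, it suffices to treat $\cG_L$.
By Lemma~\ref{lem:QR}, we may assume that $N\ge N_0$ and $\varepsilon>1/N$.

Let $U$ be an orthogonal $n\times n$ matrix.
Lemma~\ref{lem:QR}, with chunks of size $\lceil n/t\rceil$, writes $U$ as a product of at most $2t^2$ orthogonal maps, each acting on a list $x$ of $r\le2\lceil n/t\rceil$ channels.
Let $Q$ be one of them, and choose a list $y$ of $r$ other channels.
The real Schur form gives $Q=SOS^\rT$, where $S$ is orthogonal and $O$ is a direct sum of orthogonal matrices of size at most two.
On the channels $(x,y)$, we have
\[
\begin{bmatrix}Q&0\\0&I\end{bmatrix}
=\begin{bmatrix}S&0\\0&S^\rT\end{bmatrix}
\begin{bmatrix}O&0\\0&I\end{bmatrix}
\begin{bmatrix}S^\rT&0\\0&S\end{bmatrix},
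\]
and, for any orthogonal $S$,
\[
\begin{bmatrix}S&0\\0&S^\rT\end{bmatrix}
=\begin{bmatrix}I&S\\0&I\end{bmatrix}
\begin{bmatrix}I&0\\-S^\rT&I\end{bmatrix}
\begin{bmatrix}I&S\\0&I\end{bmatrix}
\begin{bmatrix}0&-I\\I&0\end{bmatrix}.
\]
The factors $\diag(O,I)$ and $\left[\begin{smallmatrix}0&-I\\I&0\end{smallmatrix}\right]$ lie in $\cG_1$, and the others are shears covered by Lemma~\ref{lem:shear}.
So $U$ is a product of a bounded number of such factors, each of norm at most $2$.
Approximating each shear within $c\varepsilon$, we obtain $\hat U$ with $\|U-\hat U\|\le\varepsilon/3$, using at most $CN\log(1/\varepsilon)/\log N$ layers.

Finally, let $W=U\Sigma V^\rT$ be a singular value decomposition.
Approximate $U$ by $\hat U$ and $V^\rT$ by $\hat V^\rT$ as above, and set $X=\hat U\Sigma\hat V^\rT$.
Since $\Sigma\in\cB$, the depth of $X$ is as claimed, and
\[
\|W-X\|_{\mathrm{u}}\le\left(\|U-\hat U\|\,\|\hat V\|+\|V-\hat V\|\right)\|\Sigma\|_{\mathrm{u}}\le\varepsilon\|W\|_{\mathrm{u}} . \qedhere
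\]
\end{proof}

\subsection{Approximability estimate: lower bound}
We next show that the gain in Theorem~\ref{thm:upper} cannot be improved.
The weights are unbounded, so we cannot simply discretize them.
Instead, we combine (F5) with the random separation argument of \citet{dudley1978}, which gives a packing bound that does not depend on $n$.

\begin{lemma}
\label{lem:pack}
Let $\Phi\colon\R^p\to\R^{n\times n}$ be a polynomial map of degree at most $L$, where $p,L\ge1$, and let $0<\delta\le1$.
In the Frobenius norm, any $\delta$-separated subset of the image of $\Phi$ inside the unit ball has at most $(CL/\delta)^{2p}$ elements.
\end{lemma}
\begin{proof}
Consider such a set with $\cN=v^p$ elements; we may assume $v\ge e$.
For two of its elements $X$ and $X'$, the vectors $(X,1)$ and $(X',1)$ have norms at most $\sqrt2$ and span a parallelogram of area at least $\|X-X'\|_\rF$.
So the angle between them is at least $\delta/2$.
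For a standard Gaussian vector $g$, the affine function $X\mapsto\langle g,(X,1)\rangle$ thus has opposite signs at $X$ and $X'$ with probability at least $\delta/(2\pi)$.

Take $k=\lceil4\pi\delta^{-1}\log\cN\rceil\ge p$ independent functions of this kind.
By a union bound, with positive probability all $\cN$ elements have different sign vectors in $\{-1,1\}^k$.
Composing the functions with $\Phi$ and applying (F5), we get
\[
v\le\frac{4eLk}p\le\frac{CL\log v}\delta\le\frac{CL\sqrt v}\delta .
\]
Hence $v\le(CL/\delta)^2$.
\end{proof}

\begin{theorem}
\label{thm:lower}
Let $\cX$ be the image of a polynomial map $\Phi\colon\R^p\to\R^{n\times n}$ of degree at most $L\ge1$.
If $1\le p\le n^2/16$, then
\[
\E(\cX)\ge\exp\left(-C\,\frac{p\log(eL)}{n^2}\right).
\]
\end{theorem}
\begin{proof}
Replacing $\Phi(\theta)$ by $\theta_0\Phi(\theta)$ enlarges $\cX$ and increases $p$ and $L$ by one.
So we may assume that $\cX$ is closed under scalar multiplication, with $p\le n^2/8$, and also that $\cX\ne\{0\}$.
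Put $u=p\log(eL)/n^2$, and let $W$ be as in~\eqref{eqn:app}.

Let $T$ be the set of elements of $\cX$ of Frobenius norm one.
Then $\dist(W,\cX)^2=\|W\|_\rF^2-\sup_{X\in T}\langle W,X\rangle^2$.
By Lemma~\ref{lem:pack} and (F3), the supremum has mean at most $C_1p\log(eL)$.
If $C_1u\le1/2$, this gives $\E(\cX)\ge1-C_1u\ge e^{-2C_1u}$.

Suppose that $C_1u>1/2$, and let $0<\delta\le1$.
By Lemma~\ref{lem:pack} and scaling, the part of $\cX$ with $\|X\|_\rF\le3n$ is covered by $(CL/\delta)^{2p}$ balls of radius $\delta n$.
If $\|W\|_\rF\le2n$ and $\dist(W,\cX)<\delta n$, then $W$ lies in one of the concentric balls of radius $2\delta n$.
By (F1) and $2p\le n^2/4$, this has probability at most
\[
(CL/\delta)^{2p}\,(2\sqrt e\,\delta)^{n^2}\le\left(2\sqrt e\,e^{Cu}\delta^{3/4}\right)^{n^2}.
\]
Since $u$ is bounded below, the choice $\delta=e^{-C_2u}$ with a large $C_2$ makes the right-hand side at most $1/4$.
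Also, $\bbP(\|W\|_\rF>2n)\le1/4$.
Therefore $\E(\cX)\ge\delta^2/2\ge e^{-Cu}$.
\end{proof}

Together, the two bounds describe the approximation power of SGC up to absolute constants.

\begin{theorem}
\label{thm:main}
Suppose that Assumption~\ref{ass:shuffle} holds.
\begin{enumerate}[label=\emph{(\roman*)}]
\item For $0\le\varepsilon\le1/2$, let $L^*(\varepsilon)$ be the least $L$ such that every $W\in\R^{n\times n}$ admits $X\in\cS_L$ with $\|W-X\|\le\varepsilon\|W\|$. Then
\[
cN\min\left\{1,\frac{\log(1/\varepsilon)}{\log N}\right\}\le L^*(\varepsilon)\le CN\min\left\{1,\frac{\log(1/\varepsilon)}{\log N}\right\}.
\]
The same holds for the Frobenius norm, and for $\cG_L$ in place of $\cS_L$.
\item For $1\le L\le N/16$,
\[
\exp\left(-C\,\frac{L\log(eL)}N\right)\le\E(\cS_L)\le\exp\left(-c\,\frac{L\log(eL)}N\right).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The set $\cS_L$ is the image of a polynomial map of degree $L$ in $Ln^2/N$ variables.

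(i) The upper bound is Theorem~\ref{thm:upper}.
For the lower bound, suppose that depth $L$ suffices, and let $\cX=\cS_L+\cS_L+\cS_L$.
Approximating three successive residuals, we find for every $W$ some $X\in\cX$ with $\|W-X\|\le\varepsilon^3\|W\|$.
By (F1),
\begin{equation}
\label{eqn:three}
\E(\cX)\le\varepsilon^6\,\bbE\|W\|^2/n\le5\varepsilon^6\le\varepsilon^2 .
\end{equation}
For the Frobenius norm, $\E(\cX)\le\varepsilon^2$ is immediate.
Either $L>N/48$, or Theorem~\ref{thm:lower} applies with $p=3Ln^2/N$ and gives
\[
2\log(1/\varepsilon)\le CL\log(eL)/N\le CL(\log N)/N .
\]
Both cases give the claim.
The statement for $\cG_L$ follows from Lemma~\ref{lem:route}.

(ii) The lower bound is Theorem~\ref{thm:lower}.
For the upper bound, put $\lambda=L\log(eL)$, and fix a small constant $c_1$ and then a large constant $L_0$.
If $L\le L_0$, we use that $\cS_L$ contains the subspace $P^{L-1}\cB$, so $\E(\cS_L)\le1-1/N\le e^{-c\lambda/N}$.

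Let $L>L_0$ and $c_1\lambda\le N$.
Set $M=\lfloor c_1\lambda\rfloor$.
Then $M\ge2$ and $\log M\ge\frac12\log(eL)$, so $M/\log M\le2c_1L$.
Choose $\lfloor N/M\rfloor$ disjoint sets of $M$ groups.
Apply Theorem~\ref{thm:upper} with $M$ groups and $\varepsilon=1/2$ to the corresponding diagonal blocks of $W$, run these networks side by side, and set the remaining channels to zero.
The result lies in $\cG_{L'}$ with $L'\le CM/\log M\le L/4$, and hence in $\cS_L$ by Lemma~\ref{lem:route}.
The chosen blocks contain at least a fraction $M/(2N)$ of the entries, and their squared error is reduced by a factor of at least four.
Thus $\E(\cS_L)\le1-3M/(8N)\le e^{-c\lambda/N}$.

Finally, let $c_1\lambda>N$ and set $\varepsilon=2^{-c_1\lambda/N}<1/2$.
Since $eL\le N$, we have $N\log(1/\varepsilon)/\log N\le c_1L$, so \eqref{eqn:depth} holds.
Theorem~\ref{thm:upper} gives $\E(\cS_L)\le\varepsilon^2$, which completes the proof.
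\end{proof}

\begin{remark}
If $L\le N/16$ and $L\log(eL)\le N$, Theorem~\ref{thm:main}(ii) says that $n^2(1-\E(\cS_L))$ is of order $p\log(eL)$, where $p=Ln^2/N$ is the number of weights.
For a linear subspace, this quantity is the dimension.
So the factor $\log L$ in the packing bound of Lemma~\ref{lem:pack} is attained by networks that have no activation function and no weight sharing.
\end{remark}

\subsection{Computational cost}
\label{Sec:cost}
An SGC of depth $L$ has $Ln^2/N$ weights and performs that many multiplications per pixel.
By Theorem~\ref{thm:upper}, accuracy $\varepsilon$ is reached at a fraction $O(\log(1/\varepsilon)/\log N)$ of the cost of the standard convolution.
Taking $b=N$, and padding $n$ to a square if necessary, we obtain a fixed linear network with
\begin{equation}
\label{eqn:count}
O\left(\frac{n^2\log(1/\varepsilon)}{\log n}\right)
\end{equation}
weights that approximates every $n\times n$ matrix to relative spectral error $\varepsilon$.

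For $1/n\le\varepsilon\le1/2$, no fixed linear network does better.
Indeed, a network on a fixed acyclic graph, with $p$ weighted edges and depth $L\le p$, is a polynomial map of degree at most $L$.
The argument leading to~\eqref{eqn:three}, together with Theorem~\ref{thm:lower}, gives
\begin{equation}
\label{eqn:anynet}
p\ge cn^2\min\left\{1,\frac{\log(1/\varepsilon)}{\log(eL)}\right\}.
\end{equation}
Either $p\ge n^2$ or $L\le n^2$, so this matches~\eqref{eqn:count}.
It also shows that, at fixed accuracy, a subquadratic number of weights is impossible at bounded depth.

The saving extends to kernels with $K$ spatial positions.
Write the standard convolution as $\mathbf W=\sum_{k=1}^KW_k\otimes S_k$, where $W_k\in\R^{n\times n}$ and $S_k$ is a spatial shift.
Let $X_k\in\cG_L$ approximate $W_k$ as in Theorem~\ref{thm:upper}.
Use $3n$ channels $(x,z,y)$, with $x$ holding the input, $y$ initially zero, and $b$ channels of each kind in each group.
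For each $k$, perform $z\leftarrow S_kx$, then $z\leftarrow X_kz$, then $y\leftarrow y+z$.
Under Assumption~\ref{ass:shuffle}, Lemma~\ref{lem:route} turns this into $O(KL)$ group convolutions with a fixed shuffle, of which only $K$ have a spatial kernel.
The network uses a fraction $O((L+K)/N)$ of the $Kn^2$ original weights.
It computes $\mathbf X=\sum_kX_k\otimes S_k$, which satisfies $\|\mathbf W-\mathbf X\|\le\varepsilon\sum_k\|W_k\|$ and $\sum_k\|W_k-X_k\|_\rF^2\le\varepsilon^2\sum_k\|W_k\|_\rF^2$.

\section{Comparison with existing works}
\label{Sec:Comparison}
\begin{table}
\caption{Replacements for a $1\times1$ convolution with $n$ channels. Here $N$ is the number of groups, $N^2\mid n$, $L\le N/16$, and $\varepsilon\le1/2$ is fixed.}
\label{tab:existing}
\resizebox{\textwidth}{!}{
\begin{tabular}{lccc}
\toprule
Method & Wiring & \# of parameters & Error \\
\midrule\midrule
Group convolution~\citep{krizhevsky2012} & fixed & $n^2/N$ & $\E=1-1/N$ \\
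BGC~\citep{lee2023} & fixed & $2n^2/N$ & $\E=1-2/N$ \\
Exact factorizations~\citep{ye2016,dao2022} & fixed & at least $n^2$ & $0$ \\
Computation coding~\citep{muller2021} & depends on $W$ & $O(n^2/\log n)$ & $\E\le\varepsilon^2$ \\
\midrule
SGC of depth $L$ & fixed & $Ln^2/N$ & $\E=\exp(-\Theta(L\log(eL)/N))$ \\
SGC of depth $\Theta(N/\log N)$ & fixed & $\Theta(n^2/\log N)$ & $\|W-X\|\le\varepsilon\|W\|$ for all $W$ \\
\bottomrule
\end{tabular}
}
\end{table}

In this section, we place the results among earlier ones; Table~\ref{tab:existing} gives a summary.
In the normalization~\eqref{eqn:app}, the estimates of \citet{lee2023} are $1-1/N$ for the group convolution and $(1-1/N)^2$ for BGC.
Since BGC is a subspace of dimension $2n^2/N$, its exact value is $1-2/N$.
Theorem~\ref{thm:lower} shows that such values are unavoidable: every fixed variant with $O(n^2/N)$ weights and bounded degree has $\E\ge1-O(1/N)$.
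Lemma~\ref{lem:route} shows that learning the permutations, as in \citet{lyu2020}, saves at most a factor of about two in depth under Assumption~\ref{ass:shuffle}.

Earlier expressivity results for products of structured matrices concern exact representation.
\citet{dao2020,dao2022} simulate any linear circuit by butterfly or Monarch factors, with an overhead that depends on the size and depth of the circuit.
\citet{gorbunov2024} determine how many group-and-shuffle factors are needed for a product to have no zero entries, and \citet{yoshizawa2026} studies the geometry of approximation by two factors.
Factorization lengths for Toeplitz and other structures are studied by \citet{ye2016} and \citet{ju2026}.
An exact representation of all matrices is subject to the dimension count, which Theorem~\ref{thm:upper} avoids by allowing a small error.

The closest results are those with a logarithmic saving.
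\citet{lupanov1956} computes Boolean matrices with $O(n^2/\log n)$ edges, and \citet{liberty2009} obtain this count for matrices over a finite alphabet.
\citet{muller2021} extend the idea to the approximation of real matrices.
In all of these, the logarithm comes from the wiring: choosing an endpoint for an edge encodes about $\log n$ bits of the target.
That source of information is absent in SGC.
Even freely chosen permutations would hold only $O(Ln\log n)$ bits, which is $O(n^{3/2}\log n)$ for $L=O(N)$ and $N^2\le n$.
What we take from this line of work is the greedy approximation of residuals by random codewords, which is also the principle of sparse regression codes~\citep{venkataramanan2014}.
The codebook~\eqref{eqn:Y} and its cheap evaluation on many tiles are the new ingredients.
In the other direction, \citet{frerix2019} prove by a covering argument that order $n^2/\log n$ Givens rotations are necessary to approximate a generic orthogonal matrix.
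Our bound~\eqref{eqn:anynet} is of the same kind, but it allows unbounded weights and tracks the depth.

Finally, nonlinear networks are known to exceed their parameter count, both in VC dimension~\citep{maass1994} and in approximation rate~\citep{yarotsky2018}.
Those constructions use activation functions to extract several bits from one weight.
Theorem~\ref{thm:main} shows that a logarithmic gain occurs without any activation function.

\section{Conclusion}
\label{Sec:Conc}
We determined, up to absolute constants, how well stacks of group convolutions with a fixed shuffle approximate the standard convolution.
With $N$ groups, depth of order $N\log(1/\varepsilon)/\log N$ is necessary and sufficient for relative error $1/N\le\varepsilon\le1/2$ on all targets, and depth of order $N$ is necessary and sufficient for any smaller error.
For $L\le N/16$ layers, the approximability is $\exp(-\Theta(L\log(eL)/N))$.
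As a consequence, $\Theta(n^2/\log n)$ weights are necessary and sufficient for a fixed linear network to approximate all $n\times n$ matrices to a fixed accuracy.

We end with the limitations.
The theorems are asymptotic, and the constants in our construction are far too large for it to save anything at practical widths; for this reason we report no experiments.
The proof selects the weights by a search over an exponentially large codebook, and it does not show that gradient descent or any efficient algorithm finds them.
It also gives no bound on their size, because Lemma~\ref{lem:shear} inverts perturbed layers.
It remains open whether the same depth can be reached with efficiently computable weights, and whether it suffices for orthogonal targets when all blocks must be orthogonal.

\begin{thebibliography}{99}

\bibitem[Bene\v{s}(1965)]{benes1965}
Bene\v{s}, V.E., 1965. Mathematical Theory of Connecting Networks and Telephone Traffic. Academic Press.

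\bibitem[Buhrman et~al.(2014)]{buhrman2014}
Buhrman, H., Cleve, R., Kouck\'y, M., Loff, B., Speelman, F., 2014. Computing with a full memory: catalytic space. In: ACM Symposium on Theory of Computing.

\bibitem[Clos(1953)]{clos1953}
Clos, C., 1953. A study of non-blocking switching networks. Bell System Technical Journal 32, 406--424.

\bibitem[Dao et~al.(2020)]{dao2020}
Dao, T., Sohoni, N.S., Gu, A., Eichhorn, M., Blonder, A., Leszczynski, M., Rudra, A., R\'e, C., 2020. Kaleidoscope: an efficient, learnable representation for all structured linear maps. In: International Conference on Learning Representations.

\bibitem[Dao et~al.(2022)]{dao2022}
Dao, T., Chen, B., Sohoni, N.S., et al., 2022. Monarch: expressive structured matrices for efficient and accurate training. In: International Conference on Machine Learning.

\bibitem[Dudley(1978)]{dudley1978}
Dudley, R.M., 1978. Central limit theorems for empirical measures. Annals of Probability 6, 899--929.

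\bibitem[Frerix and Bruna(2019)]{frerix2019}
Frerix, T., Bruna, J., 2019. Approximating orthogonal matrices with effective Givens factorization. In: International Conference on Machine Learning.

\bibitem[Gorbunov et~al.(2024)]{gorbunov2024}
Gorbunov, M., Yudin, N., Soboleva, V., Alanov, A., Naumov, A., Rakhuba, M., 2024. Group and shuffle: efficient structured orthogonal parametrization. arXiv:2406.10019.

\bibitem[He et~al.(2015)]{he2015}
He, K., Zhang, X., Ren, S., Sun, J., 2015. Delving deep into rectifiers: surpassing human-level performance on ImageNet classification. In: IEEE International Conference on Computer Vision.

\bibitem[Huang et~al.(2018)]{huang2018}
Huang, G., Liu, S., van der Maaten, L., Weinberger, K.Q., 2018. CondenseNet: an efficient DenseNet using learned group convolutions. In: IEEE Conference on Computer Vision and Pattern Recognition.

\bibitem[Ju and Kim(2026)]{ju2026}
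Ju, J.-H., Kim, T., 2026. Structured matrix factorization length. arXiv:2606.07407.

\bibitem[Krizhevsky et~al.(2012)]{krizhevsky2012}
Krizhevsky, A., Sutskever, I., Hinton, G.E., 2012. ImageNet classification with deep convolutional neural networks. In: Advances in Neural Information Processing Systems.

\bibitem[Lee et~al.(2022)]{lee2022}
Lee, Y., Park, J., Lee, C.-O., 2022. Two-level group convolution. Neural Networks 154, 323--332.

\bibitem[Lee et~al.(2023)]{lee2023}
Lee, Y., Park, J., Lee, C.-O., 2023. Balanced group convolution: an improved group convolution based on approximability estimates. arXiv:2310.12461.

\bibitem[Liberty and Zucker(2009)]{liberty2009}
Liberty, E., Zucker, S.W., 2009. The Mailman algorithm: a note on matrix--vector multiplication. Information Processing Letters 109, 179--182.

\bibitem[Lupanov(1956)]{lupanov1956}
Lupanov, O.B., 1956. On rectifier and switching-and-rectifier schemes. Doklady Akademii Nauk SSSR 111, 1171--1174.

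\bibitem[Lyu et~al.(2020)]{lyu2020}
Lyu, J., Zhang, S., Qi, Y., Xin, J., 2020. AutoShuffleNet: learning permutation matrices via an exact Lipschitz continuous penalty in deep convolutional neural networks. In: ACM SIGKDD Conference on Knowledge Discovery and Data Mining.

\bibitem[Maass(1994)]{maass1994}
Maass, W., 1994. Neural nets with superlinear VC-dimension. Neural Computation 6, 877--884.

\bibitem[Meckes(2019)]{meckes2019}
Meckes, E.S., 2019. The Random Matrix Theory of the Classical Compact Groups. Cambridge University Press.

\bibitem[M\"uller et~al.(2021)]{muller2021}
M\"uller, R.R., G\"ade, B., Bereyhi, A., 2021. Linear computation coding. arXiv:2102.00398.

\bibitem[Sameh and Kuck(1978)]{sameh1978}
Sameh, A.H., Kuck, D.J., 1978. On stable parallel linear system solvers. Journal of the ACM 25, 81--91.

\bibitem[Strassen(1969)]{strassen1969}
Strassen, V., 1969. Gaussian elimination is not optimal. Numerische Mathematik 13, 354--356.

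\bibitem[Venkataramanan et~al.(2014)]{venkataramanan2014}
Venkataramanan, R., Sarkar, T., Tatikonda, S., 2014. Lossy compression via sparse linear regression: computationally efficient encoding and decoding. IEEE Transactions on Information Theory 60, 3265--3278.

\bibitem[Vershynin(2018)]{vershynin2018}
Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press.

\bibitem[Wang et~al.(2019)]{wang2019}
Wang, X., Kan, M., Shan, S., Chen, X., 2019. Fully learnable group convolution for acceleration of deep neural networks. In: IEEE Conference on Computer Vision and Pattern Recognition.

\bibitem[Warren(1968)]{warren1968}
Warren, H.E., 1968. Lower bounds for approximation by nonlinear manifolds. Transactions of the American Mathematical Society 133, 167--178.

\bibitem[Yarotsky(2018)]{yarotsky2018}
Yarotsky, D., 2018. Optimal approximation of continuous functions by very deep ReLU networks. In: Conference on Learning Theory.

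\bibitem[Ye and Lim(2016)]{ye2016}
Ye, K., Lim, L.-H., 2016. Every matrix is a product of Toeplitz matrices. Foundations of Computational Mathematics 16, 577--598.

\bibitem[Yoshizawa(2026)]{yoshizawa2026}
Yoshizawa, S., 2026. The geometry of Monarch matrix approximation: relative position, gauge kernels, and Bruhat combinatorics. arXiv:2610.02226.

\bibitem[Zhang et~al.(2018)]{zhang2018}
Zhang, X., Zhou, X., Lin, M., Sun, J., 2018. ShuffleNet: an extremely efficient convolutional neural network for mobile devices. In: IEEE Conference on Computer Vision and Pattern Recognition.

\end{thebibliography}

\end{document}
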